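# Tight Round Complexity of Reference-Regularized Federated Fine-Tuning over All Step-Size Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

The stationarity theorem for FoRA, a federated fine-tuning method with a function-space reference penalty, places the effect of local training in an assumed trajectory term. We determine how many rounds this protocol needs. Let the losses be $L$-smooth and $\rho$-weakly convex, with initial gap $\Delta$, heterogeneity $\zeta$, and reference strength $\Lambda$. With $m$ clients per round and $H$ local steps, reaching gradient norm $\varepsilon$ takes

$$\Theta\!\left(\frac{L\Delta}{H\varepsilon^2}+\frac{\rho\Delta\zeta^2}{m\varepsilon^4}+\min\Big\{\frac{\rho\Delta\zeta^2}{\varepsilon^4},\frac{\sqrt{\rho L}\,\Delta\zeta}{\varepsilon^3}\Big\}+\frac{\Lambda\Delta\zeta}{\varepsilon^3}\right)$$

rounds, when $\varepsilon$ is small, the federation is large, and heterogeneity dominates minibatch noise. The upper bound extends to arbitrary client sampling, unequal local steps, and random reshuffling. It needs neither bounded gradients nor Hessian similarity. The lower bound holds in three dimensions against every schedule of step sizes at most $1/L$, including adaptive ones. It also shows that the reference penalty has an unavoidable worst-case cost, even under the fixed-tangent model used to motivate it.

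## 1 Introduction

Federated averaging (FedAvg) trains a shared model by alternating local optimization and aggregation (McMahan et al., 2017). FoRA (Anonymous, 2027) applies it to a small residual network on a frozen language model and penalizes each client's distance from the broadcast model in function space. Its main theorem (Theorem 31) bounds the average squared gradient of an effective objective by

$$\mathcal O\Big(\frac{\Delta}{\eta T}+\mathcal B^2_{\rm traj}(\lambda)+\eta H_{\max}\zeta^2+\eta V_{\rm rr}\Big).\tag{1}$$

Here $\mathcal B_{\rm traj}(\lambda)$ is an assumed bound on the local trajectory error. For nonlinear models it is made explicit only under bounded gradients. The theorem also requires the step size to shrink with the number of local steps.

We ask for the best guarantee that any step-size schedule can give this protocol. The answer separates the largest curvature $L$ of a loss from its negative curvature $\rho\le L$. For a convex loss applied to a network, the Gauss–Newton part of the Hessian contributes to $L$ but not to $\rho$. Since $\rho=L$ is always valid, the distinction excludes no smooth problem.

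We make three contributions. First, we replace (1) by an explicit bound in which sampling error is weighted by $\rho$ and client drift saturates as local training lengthens. Second, we prove that the resulting round complexity is optimal over adaptive schedules, for every cohort size and every $H\ge2$. Third, we identify the cost of the reference as the additive term $\Lambda\Delta\zeta/\varepsilon^3$.

## 2 Related Work

### 2.1 Federated Optimization under Heterogeneous Clients

Standard non-convex rates for FedAvg are due to Karimireddy et al. (2020) and Koloskova et al. (2020). Wang et al. (2020) identify the objective induced by unequal local steps, and Horváth et al. (2022) add reshuffling and arbitrary sampling. Wang et al. (2026) remove bounded heterogeneity, which we retain. These analyses use step sizes of order at most $1/(LH)$.

The closest upper bound is that of Luo et al. (2025). Under weak convexity and full participation they improve the optimization term, while the noise and drift terms still scale with $L$. Yuan and Li (2022) bound Moreau-envelope stationarity for exact FedProx with Lipschitz losses. For convex function error, Glasgow et al. (2022) and Patel et al. (2026) prove lower bounds for Local SGD. The latter also obtain a convex analogue of our saturating drift term.

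### 2.2 Stationarity under Weak Convexity

Allen-Zhu (2018) obtains a leading stochastic term governed by $\rho$ on one machine through recursive regularization. We keep the objective fixed and use step decay (see Ge et al., 2019).

Our proof uses three known ideas. The first is the Moreau-envelope potential of Davis and Drusvyatskiy (2019). The second is a discrete form of the gradient-flow smoothing estimate of Brezis (1973). The third is the permutation coupling of Nagaraj et al. (2019) and Sherman et al. (2021), which Liu (2026) freed from bounded gradients in the convex case. Our lower bound for the sampling term adapts the rare-progress idea of Arjevani et al. (2023).

## 3 Background and Problem Setup

### 3.1 The Federated Protocol

Client $i\in\{1,\dots,N\}$ has example losses $f_{i1},\dots,f_{in_i}$ with mean $F_i$. Each example has a residual map $\delta_{ij}$ and a reference penalty $\phi_{ij}(y;w)=\frac12\|\delta_{ij}(y)-\delta_{ij}(w)\|^2$.

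In round $t$, every client in a random cohort $\mathcal S_t$ starts at $w^t$. It takes $H_i$ SGD steps of size $\eta_t$ on $f_{ij}+\lambda\phi_{ij}(\cdot\,;w^t)$, with batch sizes $B_{i,r}$. The server averages the endpoints with weights $\omega_i=n_i/\sum_{j\in\mathcal S_t}n_j$. We set $\omega_i=0$ outside the cohort.

Let $\bar\omega_i=\mathbb E\omega_i$ and $H_{\max}=\max_iH_i$, and define

$$C_H=\sum_i\bar\omega_iH_i,\qquad \tilde p_i=\frac{\bar\omega_iH_i}{C_H},\qquad F=\sum_i\tilde p_iF_i,\qquad \mu=\frac{H_{\max}}{C_H}.$$

Thus $F$ is the effective objective in (1). A federation is *balanced* if all clients have the same $n_i$, $H_i=H$, and batch size $B$, and cohorts are uniform subsets of size $m$. Then $\mu=1$ and $F$ is the ordinary average.

### 3.2 Problem Formulation

We seek $\hat w$ with $\mathbb E\|\nabla F(\hat w)\|^2\le\varepsilon^2$. Appendix A.1 defines $L$, $\rho$, $\Delta$, $\zeta$, $\Lambda$, and the example variances $\sigma_i^2$. With $\Sigma_i=\sigma_i^2\sum_{r<H_i}1/B_{i,r}$ and minibatch task losses $\widehat F_{i,r}$, put

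$$U=\mu\zeta^2+\frac{\sum_i\bar\omega_i\Sigma_i}{C_H^2},\qquad V=\sup_z\mathbb E\Big\|\frac1{C_H}\sum_i\omega_i\sum_{r<H_i}\big(\nabla\widehat F_{i,r}(z)-\nabla F(z)\big)\Big\|^2 .$$

These measure gradient error before and after aggregation, and $V\le U$. The error of one round is described by

$$\mathcal V(\eta)=V+\begin{cases}\eta H_{\max}L\,U,&\eta H_{\max}L\le1/8,\\ \mu U,&\text{otherwise.}\end{cases}$$

## 4 Design of the Schedule

The client and server updates are unchanged, and we choose only the step sizes. Given a base step $\eta$, an integer $T\ge1$, and the constant $c$ of Theorem 1, set

$$\bar\rho=\rho+\mu\Lambda^2\eta H_{\max},\qquad K=\lceil\log_2(2+L/\bar\rho)\rceil,\qquad n=2\lceil K/(\bar\rho\eta C_H)\rceil .$$

1. **Constant phase.** Draw $t_0$ uniformly from $\{0,\dots,T-1\}$ and run $t_0$ rounds with step $\eta$.
2. **Cooldown.** For $k=1,\dots,K$, run $n$ rounds with step $c\,2^{-k}\eta/K$.
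3. **Output.** Return the final global model $\hat w$.

The schedule uses at most $T+4K^2/(\bar\rho\eta C_H)$ rounds. The first phase brings the model near a point with small gradient. Each cooldown stage halves the distance scale at which such a point exists.

## 5 Theoretical Analysis

We state the guarantee, its round complexity, and the matching lower bound. Assumptions and proofs appear in Appendix A.

**Theorem 1 (Stationarity with explicit trajectory error).** *There are absolute constants $c,C>0$ such that, under Assumptions 1–4, if $\eta L\le c$ and $\bar\rho\eta H_{\max}\le c$, then*

$$\mathbb E\|\nabla F(\hat w)\|^2\le C\Big(\frac{\Delta}{\eta C_HT}+\rho\eta C_H\mathcal V(\eta)+(\Lambda\eta H_{\max})^2\big(U+\mathcal V(\eta)\big)\Big).\tag{2}$$

*With the choice $\rho=L$, the same bound holds for $\frac1T\sum_{t<T}\mathbb E\|\nabla F(w^t)\|^2$ under the constant step $\eta$.*

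*Remark.* Let $V_{\rm rr}$ be the sampling-noise constant in (1), taken uniformly over the parameter space. Then $\rho\eta C_HV\le\rho\eta(H_{\max}\zeta^2+V_{\rm rr}/C_H)$. The corresponding terms in FoRA's theorem carry a smoothness constant in place of $\rho$. Moreover, $V=0$ under full participation and reshuffling with equal batch sizes.

**Corollary 2 (Round complexity).** *Consider a balanced federation with $\sigma_i=\sigma$, so that $U=\zeta^2+\sigma^2/(BH)$ and $V\le U/m$. If $\rho\Delta\ge\varepsilon^2\log^2(2+L/\rho)$, the schedule attains $\mathbb E\|\nabla F(\hat w)\|^2\le\varepsilon^2$ in*

$$\mathcal O\left(\frac{\Delta}{\varepsilon^2}\Big[\rho+\Lambda+\frac LH+\frac{\rho V}{\varepsilon^2}+\min\Big\{\frac{\rho U}{\varepsilon^2},\frac{\sqrt{\rho LU}}{\varepsilon}\Big\}+\frac{\Lambda\sqrt U}{\varepsilon}\Big]\right)\tag{3}$$

*rounds.*

For the lower bound, define

$$R_\star=\frac{L\Delta}{H\varepsilon^2}+\frac{\rho\Delta\zeta^2}{m\varepsilon^4}+\min\Big\{\frac{\rho\Delta\zeta^2}{\varepsilon^4},\frac{\sqrt{\rho L}\,\Delta\zeta}{\varepsilon^3}\Big\}+\frac{\Lambda\Delta\zeta}{\varepsilon^3}.$$

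**Theorem 3 (Lower bound for every schedule).** *There are absolute constants $c',C'>0$ with the following property. Let $0<\rho\le L$, $0\le\Lambda\le L$, $\zeta\ge C'\varepsilon$, and $\rho\Delta\ge C'\varepsilon^2$. Let $H\ge2$, let $N\ge\zeta^2/\varepsilon^2$ be even, and let $1\le m\le N$.*

*There is a balanced instance in dimension at most three, satisfying Assumptions 1–4 with $\sigma_i=0$, on which*

$$\mathbb E\|\nabla F(\hat w)\|^2\ge2\varepsilon^2\qquad\text{whenever }R\le c'R_\star .$$

*This holds for every possibly randomized rule that chooses $\eta_t\in(0,1/L]$ from the history before $\mathcal S_t$ is drawn, and every output $\hat w$ in the convex hull of $w^0,\dots,w^R$.*

*Remark.* Under the conditions of both results, and if $\sigma^2\le BH\zeta^2$, the bound (3) is $\mathcal O(R_\star)$. The optimal round complexity is then $\Theta(R_\star)$.

*Remark.* The instance for the last term has affine residuals and convex losses, so FoRA's fixed-tangent model is exact on it. The reference does limit each client's displacement there. However, it damps clients with different Jacobians by different amounts, which biases their average.

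## 6 Comparison with Existing Guarantees

Table 1 compares balanced, noiseless federations with plain server averaging, $\zeta\ge\varepsilon$, and a common smoothness bound $L$.

*Table 1: Rounds divided by $\Delta/\varepsilon^2$, up to constants. Here $Z=\zeta/\varepsilon$, and $G_{\rm mb}$ bounds minibatch gradients.*

| Analysis | Complexity | Reference penalty |
|---|---|---|
| Anonymous (2027), Corollary 36 | $L+LZ^2+LG_{\rm mb}/\varepsilon$ | inside $L$ and $G_{\rm mb}$ |
| Karimireddy et al. (2020); Horváth et al. (2022) | $L+LZ^2/m+LZ$ | none |
| Luo et al. (2025), $m=N$ | $L/H+\rho+LZ$ | none |
| This paper, upper and lower bounds | $L/H+\rho Z^2/m+\min\{\rho Z^2,\sqrt{\rho L}Z\}+\Lambda Z$ | explicit |

Relative to the two middle rows, the sampling term improves by a factor $L/\rho$ and the drift term by at least $\sqrt{L/\rho}$. If $H\ge L/\rho$ and $\Lambda\le\rho Z$, then $\mathcal O(\rho\Delta\zeta^2/\varepsilon^4)$ rounds suffice with a single client per round. In that case $L$ enters only through the local work and the logarithmic condition of Corollary 2.

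## 7 Conclusion

We made the trajectory error of reference-regularized FedAvg explicit and proved that no step-size schedule improves the resulting worst-case complexity. Three limits remain. Our regularity assumptions are global and per example, whereas FoRA imposes its assumptions near the trajectory. We do not prove that the dependence on $\sigma$ or $\mu$ is optimal. Finally, the lower bound concerns this protocol and does not cover server extrapolation, momentum, or control variates.

## A Proofs and Additional Theoretical Details

### A.1 Notation, Scope, and Assumptions

**Assumption 1 (Sampling).** Cohorts are nonempty and i.i.d. The counts $H_i\ge1$ and batch sizes are fixed. Each client either samples examples independently and uniformly, or runs whole epochs by cutting fresh uniform permutations into consecutive minibatches. These draws are independent across clients and rounds, and independent of the cohorts.

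**Assumption 2 (Curvature).** Every $f_{ij}$ has an $L$-Lipschitz gradient, and $f_{ij}+\frac\rho2\|\cdot\|^2$ is convex, with $0<\rho\le L$. Also $F(w^0)-\inf F\le\Delta$.

**Assumption 3 (Heterogeneity and variance).** For all $z$,

$$\sum_i\tilde p_i\|\nabla F_i(z)-\nabla F(z)\|^2\le\zeta^2,\qquad \frac1{n_i}\sum_j\|\nabla f_{ij}(z)-\nabla F_i(z)\|^2\le\sigma_i^2 .$$

**Assumption 4 (Reference strength).** For all $y$ and $w$, $\lambda\|\nabla_y\phi_{ij}(y;w)\|\le\Lambda\|y-w\|$.

*Justification.* Suppose $f_{ij}=\ell\circ\delta_{ij}$, where $\ell$ is convex, $G_\ell$-Lipschitz, and $L_\ell$-smooth. If the Jacobian of $\delta_{ij}$ is $\beta$-Lipschitz with squared norm at most $\kappa$, one may take $\rho=G_\ell\beta$, $L=\rho+L_\ell\kappa$, and $\Lambda=\lambda\kappa$.

**Notation.** For the step size in use, write

$$s_i=\eta H_i,\qquad s=\eta C_H,\qquad \bar s=\eta H_{\max}=\mu s,\qquad \nu=\mu\Lambda^2\bar s .$$

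Then $\nu s=(\Lambda\bar s)^2$. Put $\|X\|_{\rm rms}=(\mathbb E\|X\|^2)^{1/2}$. The symbols $C$ and $\lesssim$ refer to absolute constants. "Small" means below an absolute constant determined by the preceding estimates, and the constant $c$ of Theorem 1 is fixed last. Through Appendix A.5 we assume that $\eta L\le1/8$ and that $\bar\rho\bar s$ is small.

We use four elementary facts. The first two hold for every average $f$ of example losses.

**(P1)** The vector $A=\nabla f(y)-\nabla f(z)+\rho(y-z)$ satisfies $\|A\|^2\le2L\langle A,y-z\rangle$. This is co-coercivity for $f+\frac\rho2\|\cdot\|^2$.

**(P2)** The map $y\mapsto y-\eta\nabla f(y)$ is $(1+\eta\rho)$-Lipschitz, since it is the gradient of a convex function with curvature at most $1+\eta\rho$.

**(P3)** At a fixed point, any partial sum of client $i$'s centered minibatch gradients has second moment at most $\Sigma_i$, and a single one has second moment at most $\sigma_i^2/B_{i,r}$. Indeed, centered gradients at distinct sample positions have nonpositive expected inner product. With Jensen's inequality, this gives $V\le U$.

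**(P4)** For $\rho\gamma\le1/4$, let $\Phi_\gamma(w)=\min_z\{F(z)+\|w-z\|^2/(2\gamma)\}$, with minimizer $P_\gamma w$. Then $\nabla F(P_\gamma w)=(w-P_\gamma w)/\gamma$, and we denote its norm by $G_\gamma(w)$. The map $P_\gamma$ is $(1-\rho\gamma)^{-1}$-Lipschitz, so $G_\gamma$ is $3/\gamma$-Lipschitz. Moreover, $\inf F\le\Phi_\gamma\le F$ and

$$\Phi_\gamma(w+e)\le\Phi_\gamma(w)+G_\gamma(w)\|e\|+\|e\|^2/(2\gamma).$$

### A.2 Local Trajectories without the Reference

Fix the broadcast point $w$. Let $y_{i,r}$ be client $i$'s iterates with $\lambda=0$, defined whether or not it is selected. Put $\bar w=\sum_i\omega_iy_{i,H_i}$ and $Y_i=\max_r\|y_{i,r}-w\|_{\rm rms}$.

**Lemma 4 (Comparison with a deterministic path).** *For deterministic $z_0,\dots,z_{H_i}$, put $x_r=y_{i,r}-z_r$, $a_r=\nabla F_i(z_r)+(z_{r+1}-z_r)/\eta$, and $X_i=\max_r\|x_r\|_{\rm rms}$. For $h\le H_i$,*

$$\mathbb E\|x_h\|^2\le\|x_0\|^2-2\eta\sum_{r<h}\langle a_r,\mathbb Ex_r\rangle+3\rho s_iX_i^2+3\eta^2\sum_{r<h}\|a_r\|^2+19\eta^2\Sigma_i.\tag{4}$$

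*Consequently,*

$$X_i\lesssim\|x_0\|+\eta\sum_{r<H_i}\|a_r\|+\eta\sqrt{\Sigma_i}.\tag{5}$$

*Proof.* We omit $i$ where convenient. Let $\xi_r=\nabla\widehat F_{i,r}(z_r)-\nabla F_i(z_r)$. Let $A_r$ be the minibatch average of $\nabla f_j(y_r)-\nabla f_j(z_r)+\rho x_r$, and put $D_r=\mathbb E\langle A_r,x_r\rangle$. By (P1), $\mathbb E\|A_r\|^2\le2LD_r$. The same bound holds for each term of that average, because positions within the minibatch are exchangeable given $y_r$.

Expanding $x_{r+1}=x_r-\eta(a_r+\xi_r+A_r-\rho x_r)$ gives

$$\begin{aligned}\mathbb E\|x_{r+1}\|^2\le{}&\mathbb E\|x_r\|^2-2\eta\langle a_r,\mathbb Ex_r\rangle-2\eta\mathbb E\langle\xi_r,x_r\rangle-2\eta D_r+2\eta\rho X^2\\&+3\eta^2\big(\|a_r\|^2+\sigma^2/B_r+2LD_r+\rho^2X^2\big).\end{aligned}\tag{6}$$

Under independent sampling, $\mathbb E\langle\xi_r,x_r\rangle=0$.

Under reshuffling, let $\varpi$ be the permutation of the epoch containing step $r$. Put $e_\ell=\nabla f_{\varpi(\ell)}(z_r)-\nabla F_i(z_r)$, so that $\sum_\ell e_\ell=0$. Fix a position $\ell$ in batch $r$, and let $x_r^{\ell\ell'}$ be the value of $x_r$ after positions $\ell$ and $\ell'$ are swapped. Swapping preserves the law of $\varpi$, so

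$$\mathbb E\langle e_\ell,x_r\rangle=\frac1{n_i}\sum_{\ell'}\mathbb E\langle e_\ell-e_{\ell'},x_r\rangle=\frac1{n_i}\sum_{\ell'}\mathbb E\langle e_\ell,x_r-x_r^{\ell\ell'}\rangle .$$

A summand vanishes unless $\ell'$ lies in an earlier batch $k$. In that case the two runs agree through $y_k$ and use the same batches at steps $k+1,\dots,r-1$. By (P2) and $e^{\rho\bar s}\le2$,

$$\|x_r-x_r^{\ell\ell'}\|\le\frac{2\eta}{B_k}\|\nabla f_{\varpi(\ell)}(y_k)-\nabla f_{\varpi(\ell')}(y_k)\| .$$

The pairs $(y_k,\varpi(\ell))$ and $(y_k,\varpi(\ell'))$ have the same law. Centering both gradients at $\nabla F_i(z_k)$ therefore gives

$$\|x_r-x_r^{\ell\ell'}\|_{\rm rms}\le\frac{4\eta}{B_k}\big(\sigma+\sqrt{2LD_k}+\rho X\big).$$

Suppose the epoch has $H'$ steps, and put $b=H'/n_i\le1$. Batch $k$ has $B_k$ positions and precedes at most $H'$ steps of its epoch. Its total contribution to $\sum_r|\mathbb E\langle\xi_r,x_r\rangle|$ is thus at most

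$$4\eta b\sigma\big(\sigma+\sqrt{2LD_k}+\rho X\big)\le\eta\big(8b\sigma^2+4LD_k+2\rho^2X^2\big).$$

By Cauchy–Schwarz, $H'b\le\sum_k1/B_k$, where the sum runs over the epoch. Hence

$$\sum_{r<h}|\mathbb E\langle\xi_r,x_r\rangle|\le\eta\Big(8\Sigma_i+4L\sum_{r<h}D_r+2H_i\rho^2X^2\Big).$$

Now sum (6). The coefficient of $\sum_rD_r$ is $-2\eta+14\eta^2L\le0$, which gives (4). Maximizing over $h$ and solving the resulting quadratic inequality in $X$ gives (5). ∎

Define $M_i(z)^2=s_i^2\|\nabla F_i(z)\|^2+\eta^2\Sigma_i$. For the constant path $z_r=z$, (5) and Assumption 3 give

$$X_i+Y_i\lesssim\|w-z\|+M_i(z),\qquad \sum_i\bar\omega_iM_i(z)^2\le s^2\big(\mu\|\nabla F(z)\|^2+U\big).\tag{7}$$

### A.3 One Communication Round

**Lemma 5 (A round without the reference).** *There is an absolute constant $C_0\ge1$ such that, with $\gamma_0=C_0\bar s$, every $z$ and $g=\nabla F(z)$ satisfy*

$$\mathbb E\|\bar w-z\|^2\le(1+C\rho s)\|w-z\|^2-2s\langle g,w-z\rangle+Cs^2\big(\mu\|g\|^2+\mu G_{\gamma_0}(w)^2+\mathcal V\big).\tag{8}$$

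*If $\gamma\ge\gamma_0$ and $\rho\gamma$ is small, then*

$$\mathbb E\Phi_\gamma(\bar w)\le\Phi_\gamma(w)-\tfrac s8G_\gamma(w)^2+Cs\mathcal V/\mu.\tag{9}$$

*Proof.* **Case 1: $\bar sL\le1/8$.** Use the notation of Lemma 4 with $z_r=z$, and put $\mathcal D_i=\eta\sum_rD_r$. We have

$$y_{i,r}-w=-\eta\sum_{k<r}\big(\nabla\widehat F_{i,k}(z)+A_k-\rho x_k\big),\qquad \mathbb E\Big\|\eta\sum_{k<r}A_k\Big\|^2\le2s_iL\mathcal D_i\le\tfrac14\mathcal D_i .$$

By (P3), the definition of $V$, and $\mathbb E(\sum_i\omega_is_i)^2\le\mu s^2$,

$$\begin{aligned}Y_i^2&\le3M_i(z)^2+\tfrac34\mathcal D_i+3\rho^2s_i^2X_i^2,\\ \mathbb E\|\bar w-w\|^2&\le6s^2(V+\mu\|g\|^2)+\sum_i\bar\omega_i\big(\tfrac34\mathcal D_i+3\rho^2s_i^2X_i^2\big).\end{aligned}$$

Also $-\mathbb E\langle A_r,w-z\rangle\le-D_r+\sqrt{2LD_r}\,Y_i\le-D_r/2+LY_i^2$. Therefore

$$2\mathbb E\langle w-z,y_{i,H_i}-w\rangle\le-2s_i\langle\nabla F_i(z),w-z\rangle-\mathcal D_i+2s_iLY_i^2+2\rho s_iX_i^2 .$$

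Insert these estimates into the expansion of $\|(w-z)+(\bar w-w)\|^2$. The coefficient of $\bar\omega_i\mathcal D_i$ is at most $-1+\frac3{16}+\frac34<0$. Using $\sum_i\bar\omega_is_i\nabla F_i(z)=sg$, (7), and $\rho\le L$, we obtain (8) without its $G_{\gamma_0}$ term.

Taking $z=P_\gamma w$ in that inequality yields

$$\mathbb E\Phi_\gamma(\bar w)\le F(z)+\frac{\mathbb E\|\bar w-z\|^2}{2\gamma}\le\Phi_\gamma(w)-s\Big(1-C\rho\gamma-\frac{C\bar s}{\gamma}\Big)G_\gamma(w)^2+\frac{Cs^2\mathcal V}{\gamma}.$$

This gives (9) for a large enough $C_0$, which we now fix.

**Case 2: $\bar sL>1/8$,** so that $\mathcal V\ge\mu U$. Apply Jensen's inequality to $\bar w$, and then (4) with $z_r=z$, using

$$-2\eta\sum_{r<H_i}\langle\nabla F_i(z),\mathbb Ex_r\rangle\le-2s_i\langle\nabla F_i(z),w-z\rangle+2s_i\|\nabla F_i(z)\|Y_i .$$

Bound $Y_i$ by (7) at the different point $z'=P_{\gamma_0}w$. Then

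$$\begin{aligned}\sum_i\bar\omega_is_i\|\nabla F_i(z)\|Y_i&\lesssim s\sqrt{\|g\|^2+\zeta^2}\;\gamma_0G_{\gamma_0}(w)+\sum_i\bar\omega_iM_i(z)M_i(z')\\&\lesssim s^2\big(\mu\|g\|^2+\mu G_{\gamma_0}(w)^2+U\big).\end{aligned}$$

The remaining terms of (4) are bounded by (7) at $z$. This proves (8).

For (9), put $z=P_\gamma w$ and $d=\|w-z\|=\gamma G_\gamma(w)$. Let $z_0=w$ and $z_{r+1}=z_r-\eta\nabla F(z_r)$. By (P2), $\|z_{r+1}-z\|\le(1+\eta\rho)\|z_r-z\|+\eta d/\gamma$. Thus $\|z_r-z\|\le3d$ for $r\le H_{\max}$.

Smoothness gives $F(z_{r+1})\le F(z_r)-\frac\eta2\|\nabla F(z_r)\|^2$. Together with weak convexity, this gives

$$2\eta\big(F(z_{r+1})-F(z)\big)\le(1+\eta\rho)\|z_r-z\|^2-\|z_{r+1}-z\|^2 .$$

Write $u_i=z_{H_i}-z$. Since $F(z_r)$ is nonincreasing, summation shows

$$F(z+u_i)-F(z)\le\frac{d^2-\|u_i\|^2}{2s_i}+\tfrac92\rho d^2 .$$

Let $\theta_i=s_i/(\gamma+s_i)$ and $\hat z=z+\sum_i\omega_i\theta_iu_i$. Convexity of $F+\frac\rho2\|\cdot-z\|^2$ gives

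$$F(\hat z)\le F(z)+\sum_i\omega_i\Big[\frac{(1-\theta_i)(d^2-\|u_i\|^2)}{2\gamma}+9\rho\theta_id^2\Big].$$

With $e_i=y_{i,H_i}-z_{H_i}$, we have $\bar w-\hat z=\sum_i\omega_i[(1-\theta_i)u_i+e_i]$. Evaluating the envelope at $\hat z$ cancels the terms in $\|u_i\|^2$ and leaves

$$\Phi_\gamma(\bar w)\le\Phi_\gamma(w)+\sum_i\omega_i\Big[-\theta_i\Big(\frac1{2\gamma}-9\rho\Big)d^2+\frac{6d\|e_i\|+\|e_i\|^2}{2\gamma}\Big].$$

By (5) and Assumption 3,

$$\sum_i\bar\omega_i\mathbb E\|e_i\|^2\lesssim\eta^2\sum_i\bar\omega_i\Big(H_i\sum_{r<H_{\max}}\|\nabla F_i(z_r)-\nabla F(z_r)\|^2+\Sigma_i\Big)\le s^2U .$$

Also $\sum_i\bar\omega_i\theta_i\ge s/(2\gamma)$. For $\rho\gamma\le1/72$, the expected change in $\Phi_\gamma$ is therefore at most $-\frac3{16}sG_\gamma^2+Cs(G_\gamma\sqrt U+U)$. Young's inequality gives (9). ∎

We now restore the reference. Compute $\bar\rho=\rho+\nu$ and $\bar{\mathcal V}=\mathcal V+\nu U/\bar\rho$ at the base step size, and keep both fixed from here on. At the base step,

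$$\max\{\rho,\nu\}\le\bar\rho,\qquad\max\{\mathcal V,\ \nu U/\bar\rho,\ \mu\nu sU,\ \sqrt{\nu s}\,U\}\le\bar{\mathcal V}.\tag{10}$$

The third entry uses $\bar\rho\bar s\le1$. The fourth uses $2\sqrt{\nu s}\le\nu/\bar\rho+\bar\rho s$ and $\rho sU\le\mathcal V$. The left sides are nondecreasing in the step size, so (10) also holds for every smaller step.

**Lemma 6 (A round with the reference).** *Let $w^+$ be the result of an actual round whose step is at most the base step. For every $z$ and $g=\nabla F(z)$,*

$$\mathbb E\|w^+-z\|^2\le(1+C\bar\rho s)\|w-z\|^2-2s\langle g,w-z\rangle+Cs^2\big(\mu\|g\|^2+\mu G_{\gamma_0}(w)^2+\bar{\mathcal V}\big).\tag{11}$$

*If $\gamma\ge\gamma_0$ and $\bar\rho\gamma^2/\bar s$ is small, which includes $\gamma=\gamma_0$, then*

$$\mathbb E\Phi_\gamma(w^+)\le\Phi_\gamma(w)-\tfrac s{16}G_\gamma(w)^2+Cs\bar{\mathcal V}/\mu.\tag{12}$$

*Proof.* Run the actual iterates $y^\lambda_{i,r}$ on the same minibatches as $y_{i,r}$. By (P2) and Assumption 4,

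$$\|y^\lambda_{i,r+1}-y_{i,r+1}\|\le(1+\eta\rho+\eta\Lambda)\|y^\lambda_{i,r}-y_{i,r}\|+\eta\Lambda\|y_{i,r}-w\| .$$

Since $\rho\bar s$ and $\Lambda\bar s=\sqrt{\nu s}$ are small, the endpoints differ by at most $2\Lambda s_iY_i$ in rms norm.

Let $\gamma$ be as in the statement, so that $\rho\gamma$ is small. Put $e=w^+-\bar w$ and $G=G_\gamma(w)$. Jensen's inequality, (7) at $P_\gamma w$, and $\sum_i\bar\omega_is_i^2\le\mu s^2$ give

$$\|e\|_{\rm rms}\lesssim s\Big(\gamma\sqrt{\nu/\bar s}\;G+\sqrt{\nu sU}\Big),\qquad\|e\|_{\rm rms}+\|\bar w-w\|_{\rm rms}\lesssim\gamma G+s\sqrt U.\tag{13}$$

At $\gamma=\gamma_0$, (10) and (13) imply $\mathbb E\|e\|^2/(\bar\rho s)\lesssim s^2(\mu G^2+\bar{\mathcal V})$. Now (11) follows from (8) and

$$\|w^+-z\|^2\le(1+\bar\rho s)\|\bar w-z\|^2+2\|e\|^2/(\bar\rho s).$$

Here the extra cross term is at most $\bar\rho s\|w-z\|^2+s^2\|g\|^2$.

For (12), facts (P4), (13), and (10) give

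$$\mathbb E\Phi_\gamma(w^+)-\mathbb E\Phi_\gamma(\bar w)\lesssim\Big(G+\frac{s\sqrt U}{\gamma}\Big)\|e\|_{\rm rms}\lesssim s\Big(\gamma\sqrt{\bar\rho/\bar s}\;G^2+G\sqrt{\bar{\mathcal V}/\mu}+\bar{\mathcal V}/\mu\Big).$$

The left side is therefore at most $sG^2/16+Cs\bar{\mathcal V}/\mu$. Adding (9) completes the proof. ∎

### A.4 One Cooldown Stage

Consider $n$ rounds with a common step, and write $S=ns$ and $\alpha=\mu/n$. Then $\bar s=\alpha S$.

**Lemma 7 (Smoothing by proximal steps).** *Let $\bar\rho S\le1/4$, $x_{j+1}=P_sx_j$, and $g_j=\nabla F(x_j)$. Then $\|g_j\|\le(1+2\bar\rho S)\|g_k\|$ for $k\le j\le n$. For every $z$,*

$$\|g_n\|^2\le(1+C\bar\rho S)\|\nabla F(z)\|^2+C\|x_0-z\|^2/S^2.\tag{14}$$

*Proof.* We have $x_j-x_{j+1}=sg_{j+1}$ and $\langle\nabla F(x)-\nabla F(y),x-y\rangle\ge-\bar\rho\|x-y\|^2$. Applying the latter to the pairs $(x_j,x_{j+1})$ and $(x_{j+1},z)$ gives

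$$(1-\bar\rho s)\|g_{j+1}\|\le\|g_j\|,\qquad(1-\bar\rho s)\|x_{j+1}-z\|\le\|x_j-z\|+s\|\nabla F(z)\| .$$

This proves the first claim. It also shows $r:=\max_{j\le n}\|x_j-z\|\lesssim\|x_0-z\|+S\|\nabla F(z)\|$.

Set $E_j=js(F(x_j)-F(z))+\frac12\|x_j-z\|^2$. Bounding $F(x_j)$ and $F(z)$ from below by weak convexity at $x_{j+1}$ gives

$$E_j-E_{j+1}\ge(1-\bar\rho s/2)(j+\tfrac12)s^2\|g_{j+1}\|^2-\bar\rho sr^2/2 .$$

Weak convexity at $z$ gives $E_n\ge-\frac12S^2\|\nabla F(z)\|^2-\frac12\bar\rho Sr^2$. Summing over $j$ and using the first claim,

$$S^2\|g_n\|^2\le(1+2\bar\rho S)^3\big(\|x_0-z\|^2+S^2\|\nabla F(z)\|^2+2\bar\rho Sr^2\big).$$

The bound on $r$ now gives (14). ∎

**Lemma 8 (Tracking).** *Let $\alpha$ and $\bar\rho S$ be small. Fix the starting point $w^0$ of these rounds and a point $z_0$, and let $z_{j+1}=P_sz_j$. Put $d=\|w^0-z_0\|$, $g=\|\nabla F(z_0)\|$, and $Q=S^2(\alpha g^2+\bar{\mathcal V}/n)$. Then, for $\gamma_0\le\gamma\le\sqrt\alpha\,S$,*

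$$\max_{j\le n}\mathbb E\|w^j-z_j\|^2\lesssim d^2+Q,\qquad\frac1n\sum_{j<n}\mathbb EG_\gamma(w^j)^2\lesssim\frac{d^2}{\gamma S}+g^2+\frac{\bar{\mathcal V}}\mu.\tag{15}$$

*Proof.* Let $X^2$ denote the maximum in (15). It is finite because the iterates take finitely many values. By Lemma 7, $\|\nabla F(z_j)\|\le2g$, so $\|w^n-z_0\|_{\rm rms}\le X+2Sg$.

We have $\Phi_\gamma(w^0)\le F(z_0)+d^2/(2\gamma)$. Weak convexity at $z_0$ gives

$$\Phi_\gamma(w)\ge F(z_0)-g\|w-z_0\|-\bar\rho\|w-z_0\|^2-\gamma g^2 .$$

Since $\bar\rho\gamma^2/\bar s\le\bar\rho S$, we may sum (12) to obtain

$$s\sum_{j<n}\mathbb EG_\gamma(w^j)^2\lesssim\frac{d^2}\gamma+\frac{X^2}S+S\Big(g^2+\frac{\bar{\mathcal V}}\mu\Big).\tag{16}$$

Next apply (11) with $z=z_{j+1}$. Because $z_j=z_{j+1}+s\nabla F(z_{j+1})$,

$$\|w^j-z_{j+1}\|^2-2s\langle\nabla F(z_{j+1}),w^j-z_{j+1}\rangle\le\|w^j-z_j\|^2 .$$

Summing over rounds and using (16) at $\gamma_0$ gives

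$$X^2\le d^2+C\bar\rho SX^2+CQ+C\bar ss\sum_{j<n}\mathbb EG_{\gamma_0}(w^j)^2\le C(d^2+Q)+C(\bar\rho S+\alpha)X^2 .$$

Absorbing the last term proves the first claim. Substituting it into (16) proves the second. ∎

**Lemma 9 (Halving the scale).** *There is an absolute constant $C_1\ge1$ such that*

$$\Psi_S(w)=\inf_z\big\{\|\nabla F(z)\|^2+C_1\|w-z\|^2/S^2\big\}$$

*satisfies, for even $n$ and small $\alpha$ and $\bar\rho S$,*

$$\mathbb E\Psi_{S/2}(w^n)\le(1+C\bar\rho S+C\alpha)\Psi_S(w^0)+C\bar{\mathcal V}/n .$$

*Proof.* Fix any $z_0$ and use Lemma 8 with $\gamma=\sqrt\alpha\,S$. By (15), there is a deterministic $j<n/2$ for which $x=P_\gamma w^j$ satisfies

$$\mathbb E\|w^j-x\|^2=\alpha S^2\,\mathbb E\|\nabla F(x)\|^2\lesssim\sqrt\alpha\,d^2+Q .$$

Let $z^+$ be the result of $n-j$ applications of $P_s$ to $x$. Apply Lemma 8 to the remaining rounds, conditionally on $w^j$ and with anchor $x$. This gives

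$$\mathbb E\|w^n-z^+\|^2\le C(\sqrt\alpha\,d^2+Q).$$

Also $\mathbb E\|x-z_j\|^2\lesssim d^2+Q$. Apply (14) to the sequence from $x$, with comparison point $z_j$, and bound $\|\nabla F(z_j)\|$ by Lemma 7:

$$\mathbb E\|\nabla F(z^+)\|^2\le(1+C\bar\rho S)g^2+C(d^2+Q)/S^2 .$$

Let $C\ge1$ be a common constant for the last two displays. Take $C_1=2C$ and require $8C\sqrt\alpha\le1$. Evaluating $\Psi_{S/2}(w^n)$ at $z^+$, the coefficient of $d^2/S^2$ is at most $C+4C_1C\sqrt\alpha\le C_1$. Taking the infimum over $z_0$ finishes the proof. ∎

### A.5 Federated Convergence

*Proof of Theorem 1.* First consider $T$ rounds at the base step. Summing (12) at $\gamma_0$ gives

$$\frac1T\sum_{t<T}\mathbb EG_{\gamma_0}(w^t)^2\lesssim\frac\Delta{sT}+\frac{\bar{\mathcal V}}\mu .$$

Let $\gamma_1=c_1/\bar\rho$ for a small absolute constant $c_1$. For small enough $c$, (11) at $z=P_{\gamma_1}w$ gives

$$\mathbb E\Phi_{\gamma_1}(w^+)\le\Phi_{\gamma_1}(w)-\tfrac s2G_{\gamma_1}(w)^2+C\bar\rho s^2\big(\mu G_{\gamma_0}(w)^2+\bar{\mathcal V}\big).$$

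Sum this inequality, insert the preceding bound, and use $\bar\rho\mu s\le1$. We obtain

$$\mathbb EG_{\gamma_1}(w^{t_0})^2\lesssim\mathcal E:=\frac\Delta{sT}+\bar\rho s\bar{\mathcal V}.$$

Since $\bar\rho s\bar{\mathcal V}=\rho s\mathcal V+\nu s(\mathcal V+U)$, the quantity $\mathcal E$ is the bracket in (2). If $\rho=L$, then $\|\nabla F(w)\|\le(1+L\gamma_1)G_{\gamma_1}(w)\le2G_{\gamma_1}(w)$. This proves the constant-step claim.

Cooldown stage $k$ has duration $S_k\in[2,4]\cdot c\,2^{-k}/\bar\rho$, with $S_{k+1}=S_k/2$. It also has $\alpha\le c/(2K)$. Hence Lemma 9 applies to every stage, and $\sum_k(\bar\rho S_k+\alpha)\le5c$. Moreover $K\bar{\mathcal V}/n\le\bar\rho\eta C_H\bar{\mathcal V}\le\mathcal E$.

The constant $c$ is now fixed, so $S_1$ and $\gamma_1$ agree up to an absolute factor. Evaluating at $P_{\gamma_1}w^{t_0}$ shows $\mathbb E\Psi_{S_1}(w^{t_0})\lesssim\mathcal E$. Iterating Lemma 9 gives $\mathbb E\Psi_{S_{K+1}}(\hat w)\lesssim\mathcal E$. Finally, $LS_{K+1}\le1$, so smoothness gives $\|\nabla F(\hat w)\|^2\le2\Psi_{S_{K+1}}(\hat w)$. ∎

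*Proof of Corollary 2.* When $\mu=1$, we have $\mathcal V\le V+8\min\{1,sL\}U$ and $\mathcal V\le2U$. Let $1/s$ be a sufficiently large multiple of the bracket in (3), and take $T=\lceil C\Delta/(s\varepsilon^2)\rceil$. Then $\eta L$ and $\bar\rho s=\rho s+\Lambda^2s^2$ are at most $c$, and (2) is at most $\varepsilon^2$. The cooldown uses at most $4K^2/(\rho s)\lesssim\Delta/(s\varepsilon^2)$ rounds. ∎

### A.6 Lower Bound for Adaptive Schedules

*Proof of Theorem 3.* We treat the four terms of $R_\star$ separately and use the instance for the largest. In each case we show that, with probability at least $1/2$, all global iterates stay in a half-space on which $\|\nabla F\|\ge2\varepsilon$. All examples of a client are identical. The first three terms use $\lambda=0$, which Assumption 4 permits. Put $Z=\zeta/\varepsilon$.

**Construction.** Let $\psi(t)=t^2/2$ for $|t|\le1$ and $\psi(t)=|t|-1/2$ otherwise. Put $\psi_+(t)=\psi(\max\{t,0\})$ and $\vartheta(y)=2(\cos y+\sin y)$. For an integer $J$, define

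$$f(u,y)=\psi(u-\vartheta(y))+\psi_+(2\pi J+1-y),\qquad h(u,v)=\psi_+\big(\psi(v)-2u-\tfrac{17}2\big).$$

A fraction $p\le1/4$ of the clients are *special* and the others are *ordinary*. For $\iota\in\{0,1\}$ and $\Gamma\ge0$, their losses are

$$F_{\rm sp}=\frac{u+\iota h(u,v)-\Gamma v}{p},\qquad F_{\rm or}=\frac{f(u,y)-u+\Gamma v}{1-p}.$$

The average is $F=f+\iota h\ge0$. We start at the origin, where $F=2\pi J+2$.

We claim that $\|\nabla F\|\ge1/7$ whenever $y\le2\pi J$. If $u\le-4$, then $\partial_uF\le-1$. If $u>-4$ and $\nabla h\ne0$, then $|v|>1$. Hence $|\iota\partial_uh|=2|\partial_vF|$ for all $u>-4$. Since $\partial_yf+\vartheta'\partial_uf=-1$,

$$1\le|\partial_yF|+2\sqrt2\big(|\partial_uF|+2|\partial_vF|\big)\le\sqrt{41}\,\|\nabla F\| ,$$

which proves the claim.

**Scaling.** For an absolute constant $C_2\ge1$, $F_{\rm or}$ is $C_2$-smooth and $F_{\rm sp}$ is convex and $\iota C_2/p$-smooth. Their gradient norms are at most $C_2(1+\Gamma)$ and $C_2(1+\Gamma)/p$, respectively.

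The actual losses are $(a^2/b)F_i(bw/a)$, where $a=14\varepsilon$ and $b=\rho/(8C_2)$. Their heterogeneity is at most $C_3\varepsilon^2(1+\Gamma)^2/p$, with $C_3=392C_2^2$. Take the largest $J$ with $(a^2/b)(2\pi J+2)\le\Delta$. For large $C'$, we have $J\ge10$ and $J\asymp\rho\Delta/\varepsilon^2$.

We use two parameter choices, each with $p=\lceil Np_0\rceil/N$:

- *Sampling instance:* $\iota=\Gamma=0$ and $p_0=169C_3/Z^2$.
- *Drift instance:* $\iota=1$, $p_0=\max\{169C_3/Z^2,\ \rho/(8L)\}$, and $\Gamma=Z\sqrt{p/C_3}-1\ge12$.

Since $N\ge Z^2$ and $Z$ is large, $p_0\le p\le2p_0\le1/4$. Both instances therefore satisfy the assumptions. We work in unscaled coordinates, where the step size is at most $b/L\le1/C_2$.

**Gates.** In every round, follow the trajectory an ordinary client would take, whether or not one is selected. Along it $u$ never decreases, because $\partial_uf\le1$. Special clients do not change $y$. Thus the global $y$ never exceeds the largest value reached so far on these trajectories.

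For $0\le\ell\le2J$, say that *gate $\ell$ is passed* at the first step of these trajectories that produces $y>\ell\pi$. The map $y\mapsto y-\eta\partial_yF_{\rm or}$ is nondecreasing. Hence passing requires $\partial_yf(u,\ell\pi)<0$, with $u$ taken at the start of the step. We have

$$\partial_yf(u,\ell\pi)=\begin{cases}-2\psi'(u-2)-1,&\ell\text{ even},\\ \phantom{-}2\psi'(u+2)-1,&\ell\text{ odd}.\end{cases}$$

So an even gate requires $u>3/2$, and an odd gate requires $u<-3/2$.

Suppose an even gate is passed in round $t$ and the next odd gate in round $t'$. Then $t'>t$, the ordinary endpoint of round $t$ has $u>3/2$, and $u^{t'}<-3/2$. Call $[t,t')$ a *return interval*. Distinct return intervals are disjoint.

Let $I_t$ indicate that an even gate is passed in round $t$, and put $W=\sum_{t<R}I_t$. At most one even gate is passed per round, and $I_t$ is determined before $\mathcal S_t$ is drawn. There are at least $W-1$ return intervals. Leaving the half-space $y\le2\pi J$ requires $W\ge J+1$.

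**Optimization term.** Since $|\partial_yF_{\rm or}|\le6$, the global $y$ increases by at most $6Hb/L$ per round. Leaving the half-space therefore takes $\Omega(L\Delta/(H\varepsilon^2))$ rounds.

**Sampling term.** On the sampling instance, every return interval contains a round in which a special client is selected. Hence $\mathbb EW\le1+mpR$. If $R\le J/(4mp)$, Markov's inequality gives $\Pr(W\ge J+1)\le1/2$. This threshold has order $\rho\Delta\zeta^2/(m\varepsilon^4)$.

**Drift term.** On the drift instance, put $\tilde u=u+5$ and $\theta=8/(\Gamma-3)<1$. We claim that a special client starting with $\tilde u_0\ge0$ ends with

$$\tilde u_H\ge(1-\theta)\tilde u_0,\tag{17}$$

whatever the step size and the initial $v$.

Let $\beta=\eta/p$. Each step changes $u$ by at most $\beta$ and increases $v$ by at least $\beta(\Gamma-1)$. Call a step *inner* if it starts with $|v|<2\tilde u$. At any other step the argument of $\psi_+$ in $h$ is at least $1$, so $u$ increases by exactly $\beta$.

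If at most one step is inner, then $u_H\ge u_0$ because $H\ge2$. Otherwise, let $r$ and $r+k$ be the first and last inner steps, with $k\ge1$. Then

$$k\beta(\Gamma-1)\le v_{r+k}-v_r<2\tilde u_{r+k}+2\tilde u_r\le4\tilde u_r+2k\beta .$$

Thus $2k\beta\le\theta\tilde u_r$. There are at most $k+1\le2k$ inner steps, so $\tilde u_H\ge(1-\theta)\tilde u_r\ge(1-\theta)\tilde u_0$. This proves (17).

Let $\chi_t$ be the fraction of special clients in $\mathcal S_t$. Its conditional mean is $p$. By (17) and induction, $\tilde u^{t+1}\ge(1-\theta\chi_t)\tilde u^t\ge0$. If $I_t=1$, then also $\tilde u^{t+1}\ge\frac{13}2(1-\chi_t)$. Every return interval therefore satisfies

$$\tfrac{13}2(1-\chi_t)\prod_{t<j<t'}(1-\theta\chi_j)<\tfrac72,\qquad\text{and hence}\qquad\chi_t+\theta\sum_{t<j<t'}\chi_j>\tfrac6{13}>\tfrac38 .$$

Summing over the intervals and taking expectations gives

$$\tfrac38(\mathbb EW-1)\le p\,\mathbb EW+\theta pR .$$

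As $p\le1/4$, we get $\mathbb EW\le3+8\theta pR$. Markov's inequality gives $\Pr(W\ge J+1)\le1/2$ whenever $R\le J/(32\theta p)$. Finally,

$$\frac1{\theta p}\asymp\frac Z{\sqrt p}\asymp\min\{Z^2,\ Z\sqrt{L/\rho}\},$$

which yields the third term of $R_\star$.

**Reference term.** Let $\Lambda>0$ and work in one dimension, starting at $x=0$. With $a=2\varepsilon$ and $D=\Delta/(2a)$, set

$$F(x)=\frac{a^2}L\,\psi_+\big(1+L(D-x)/a\big).$$

This function is convex and $L$-smooth, and its initial gap is at most $\Delta$. It has $F'\ge-a$, with equality for $x\le D$.

Give half of the clients the loss $F(x)-\zeta x$ and the residual $\sqrt{\Lambda/\lambda}\,x$. Give the others the loss $F(x)+\zeta x$ and the residual $\sqrt{\Lambda/(2\lambda)}\,x$. Each loss is a convex function of an affine residual, and Assumptions 1–4 hold.

For the current step $\eta$, let $q=1-\eta\Lambda/2\ge1/2$ and

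$$\tau=\eta\sum_{r<H}q^r,\qquad\tau'=\eta\sum_{r<H}(1-\eta\Lambda)^r .$$

Unrolling the local updates bounds the two displacements from above by $(a+\zeta)\tau'$ and $(a-\zeta)\tau$. Since $0\le1-\eta\Lambda\le q^2$, we have $\tau'\le\tau(1+q^H)/(1+q)$. Using $H\ge2$,

$$\tau-\tau'\ge\tau\,\frac{q-q^H}{1+q}\ge\frac\tau6(1-q^H)=\frac{\Lambda\tau^2}{12}.$$

Let $\xi_t$ be the cohort average of these displacement bounds, so that $x^{t+1}-x^t\le\xi_t$. Conditionally on the past and on $\eta_t$, we have $\operatorname{Var}_t\xi_t\le4\zeta^2\tau^2/m$. With $k_0=m\Lambda/(192\zeta)$,

$$\mathbb E_t\xi_t\le a\tau-\frac{\zeta\Lambda\tau^2}{24}\le\frac{12a^2}{\zeta\Lambda}-k_0\operatorname{Var}_t\xi_t .$$

The martingale $M_t=\sum_{j<t}(\xi_j-\mathbb E_j\xi_j)$, with predictable variation $\langle M\rangle_t$, therefore satisfies

$$x^t\le M_t-k_0\langle M\rangle_t+\frac{12a^2t}{\zeta\Lambda}.$$

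The inequality of Dubins and Savage (1965) states that any square-integrable martingale starting at zero satisfies

$$\Pr\big(\exists t:\ M_t\ge d+k_0\langle M\rangle_t\big)\le\frac1{1+dk_0}\qquad(d,k_0>0).$$

Take $d=D/2$. If $m\Lambda\Delta\ge1536\,\varepsilon\zeta$, then $dk_0\ge1$. With probability at least $1/2$, we then have $x^t\le D$ for all $t\le\Lambda\Delta\zeta/(48a^3)$, which gives the fourth term.

If instead $m\Lambda\Delta<1536\,\varepsilon\zeta$, then $\Lambda\Delta\zeta/\varepsilon^3\le1536Z^2/m$. This is at most a constant multiple of the sampling term, so the sampling instance already covers it. ∎
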